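# Stochastic Mirror Descent without Strict Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational coherence requires the gradient to point away from the minimizers, and to do so strictly at every non-optimal point. We ask what happens to stochastic mirror descent (SMD) when strictness is dropped, so that plateaus and all quasi-convex objectives are allowed. We show that gradient noise can replace strictness, and we give a necessary and sufficient integral test on the schedule for this to happen. SMD with a fixed mirror map can fail for every step-size sequence, already on one smooth quasi-convex function in the plane. Dual averaging with learning rate $n^{-1/2}(\log\log n)^b$ succeeds on the whole class if and only if $|b|<1/2$. In that range, under non-degenerate noise with bounded moments, its last iterate converges almost surely to the solution set of every smooth quasi-convex problem, for every compact convex domain and mirror map.

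## 1 Introduction

Zhou, Mertikopoulos, Bambos, Boyd and Glynn [20] proved that the last iterate of SMD converges almost surely in *variationally coherent* problems. Their hypothesis has two parts: the inequality $\langle\nabla g(x),x-x^*\rangle\ge0$, and its strictness outside the solution set. The second part is why their theorem covers only non-degenerate quasi-convex functions. It is retained in the "weak coherence" of [21] and in the parameter-free analysis of [13].

Without strictness the objective may be constant on an open set, and only noise can carry the iterates across. Square-summable steps supply a finite amount of noise, so they may stall. It is natural to guess that steps with $\sum_n\alpha_n^2=\infty$ solve the problem. We show that this is right for projected gradient descent and wrong for the algorithm of [20].

Earlier work does not settle the question. Normalized methods for quasi-convex problems [7] need a usable direction at non-optimal points. Avoidance theorems concern unstable equilibria [14] or one-dimensional degenerate ones [8], and annealing [5] injects much larger artificial noise. For non-convex dual averaging, stationarity guarantees are known without constraints [9], while convergence can fail with constraints [1]. Closest to our setting are results on null-coherent and null-monotone games [10, 11], where noise drives the iterates away from equilibrium.

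**Our Contributions.** We study SMD with Nesterov's two control sequences [12]: step-sizes $\alpha_n$ that weight the gradients, and a learning rate $\eta_n$ that scales their sum. The algorithm of [20] has $\eta_n\equiv1$. Among schedules whose effective step decays at least polynomially, we characterize those that make SMD recurrent near the solution set for all problems satisfying the non-strict inequality (Corollary 3.4). Under non-degenerate noise, the outcome for the usual methods is as follows.

| Method | Recurrent on all such problems |
|---|---|
| SMD with $\eta_n\equiv1$ and $\alpha_n\to0$ | never |
| $\alpha_n\equiv1$ and $\eta_n=n^{-s}$, $s>0$ | iff $s=1/2$ |
| $\alpha_n\equiv1$ and $\eta_n=n^{-1/2}(\log\log n)^b$ | iff $-1/2<b<1/2$ |
| Projected gradient descent with $\alpha_n\to0$ | iff $\sum_n\alpha_n^2=\infty$ |

We then upgrade recurrence to convergence of the last iterate (Theorem 4.1).

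The positive result rests on a conflict between two estimates. A regret inequality bounds a certain sum along every sample path. If the iterates avoid the solution set, that sum fluctuates at least as much as a random walk, and may outgrow its bound. The link between regret and martingale inequalities is developed in [15], and our test is a constant-free form of the Kolmogorov–Erdős test [4]. The negative result shows that one quasi-convex function makes the regret bound a real obstacle. Its mechanism resembles the transience of obliquely reflected Brownian motion [18].

## 2 Setup and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. We consider

$$\text{minimize}\quad g(x)=\mathbb E[G(x;\xi)]\quad\text{over }x\in\mathcal X,\tag{Opt}$$

with solution set $\mathcal X^*$ and optimal value $g^*$.

**Assumption 1.** $G(\cdot;\xi)$ is continuously differentiable, $\nabla g=\mathbb E[\nabla G]$ is Lipschitz, and $\sup_{x}\mathbb E\|\nabla G(x;\xi)\|_*^4<\infty$.

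### 2.1 Semi-Coherence

**Definition 2.1.** A point $x^*\in\mathcal X$ is a *center* if

$$\langle\nabla g(x),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{SC}$$

Problem (Opt) is *semi-coherent* if it has a center.

This is Minty's condition. It says that $g$ is nondecreasing along rays from $x^*$, so every center is a minimizer. We impose strictness only on the samples.

**Assumption 2.** There is a center $x^*$ such that, for every $\varepsilon>0$,

$$\inf\big\{\mathbb E[\langle\nabla G(x;\xi),x-x^*\rangle^2]:x\in\mathcal X,\ \operatorname{dist}(x,\mathcal X^*)\ge\varepsilon\big\}>0.$$

*Remark 2.1.* Variational coherence implies Assumption 2, by Jensen's inequality and compactness. The assumption also holds in every semi-coherent problem with *elliptic* noise, meaning that $\operatorname{Cov}(\nabla G(x;\xi))\succeq\lambda I$ on $\mathcal X$ for some $\lambda>0$.

### 2.2 Examples of Semi-Coherence

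*Example 2.1 (Quasi-convex programs).* For differentiable quasi-convex $g$,

$$g(z)\le g(x)\implies\langle\nabla g(x),z-x\rangle\le0.\tag{2.1}$$

Hence every minimizer is a center.

*Example 2.2 (A triangular plateau).* Let $\mathcal X=[-1,1]^2$ and $x^*=(0,\frac12)$. Fix a convex $C^\infty$ function $\psi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\psi'(2)=1$. Fix a $C^\infty$ function $\varphi$ with $\varphi(0)=0$, $\varphi'>0$ on $[0,\frac1{100})$, and $\varphi=1$ on $[\frac1{100},\infty)$. Put

$$w(x)=\psi(4x_1+x_2-1)+\psi(-4x_1+x_2-1),\qquad g(x)=w(x)+\varphi(\|x-x^*\|_2^2).$$

The convex function $w$ vanishes on the triangle $4|x_1|+x_2\le1$, which contains the disc of radius $\frac1{10}$ about $x^*$. The sublevel sets of $g$ below level $1$ are discs, and $\{g\le1+t\}=\{w\le t\}$ for $t\ge0$. Thus $g$ is smooth and quasi-convex, with unique minimizer $x^*$.

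### 2.3 Stochastic Mirror Descent

Let $h$ be continuous and $K$-strongly convex on $\mathcal X$, with mirror map $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. A *schedule* consists of deterministic positive sequences $(\alpha_n)_{n\ge1}$ and $(\eta_n)_{n\ge0}$, with $\eta_n$ nonincreasing. Given $Y_0$ and i.i.d. samples $\xi_n$, the algorithm [12, 19] is

$$X_n=Q(\eta_nY_n),\qquad Y_{n+1}=Y_n-\alpha_{n+1}\nabla G(X_n;\xi_{n+1}).\tag{SMD}$$

Its *effective step* is $\gamma_n=\eta_{n-1}\alpha_n$.

**Assumption 3.** $\gamma_n=O(n^{-a})$ for some $a\in(0,1]$.

We use the Fenchel coupling $F(z,y)=h(z)+h^*(y)-\langle y,z\rangle$, where $h^*(y)=\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. It is convex in $y$ and vanishes at $z=Q(y)$. By [20, Lemma 3.2],

$$F(z,y)\ge\tfrac K2\|Q(y)-z\|^2,\qquad F(z,y')\le F(z,y)+\langle y'-y,Q(y)-z\rangle+\tfrac1{2K}\|y'-y\|_*^2.\tag{2.2}$$

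We do not need the regularity condition that [20] imposes on $Q$.

## 3 Recurrence of SMD

Call (SMD) *recurrent* if $\liminf_n\operatorname{dist}(X_n,\mathcal X^*)=0$ almost surely. Two quantities decide whether this happens:

$$V_n=\sum_{k=1}^n\alpha_k^2,\qquad R_n=\frac1{\eta_n}+\sum_{k=1}^n\eta_{k-1}\alpha_k^2 .$$

Up to constants, $V_n$ is the variance of the accumulated noise and $R_n$ is the standard regret bound. For $v\ge1$, let $R(v)=R_n$, where $n$ is the first index with $V_n\ge v$. Set $R(v)=\infty$ if there is no such index.

**Definition 3.1.** A schedule *passes the test* if

$$I(C):=\int_1^\infty\exp\Big(-C\,\frac{R(v)^2}{v}\Big)\frac{dv}{v}=\infty\quad\text{for every }C>0.\tag{T}$$

**Theorem 3.2.** *Under Assumptions 1–3, if the schedule passes the test, then (SMD) is recurrent for every $h$ and $Y_0$. If the noise is elliptic, then almost surely every center is a limit point of $(X_n)$.*

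**Theorem 3.3.** *There is a constant $c_0>0$ with the following property. Suppose that $\gamma_n\to0$ and $I(u^2)<\infty$ for some $u>0$. Run (SMD) on Example 2.2 with $h=\frac12\|\cdot\|_2^2$, $Y_0=0$, and additive gradient noise $N(0,\operatorname{diag}(\sigma_1^2,\sigma_2^2))$, where $\sigma_1,\sigma_2>0$ satisfy*

$$u\le c_0\sigma_1,\qquad u\sigma_2\le c_0\min\{1,\sigma_1^2\}.\tag{3.1}$$

*Then, with positive probability, $g(X_n)\ge g^*+1$ for all $n$. For fixed $\sigma_1$, this probability tends to $1$ as $\sigma_2\to0$.*

Condition (3.1) can be met for every $u$, so the two theorems combine into an equivalence.

**Corollary 3.4.** *For a schedule satisfying Assumption 3, the following are equivalent:*

1. *The schedule passes the test.*
2. *(SMD) is recurrent for every problem satisfying Assumptions 1–2, every $h$ and every $Y_0$.*
3. *Euclidean (SMD) with $Y_0=0$ is recurrent on Example 2.2 for every non-degenerate centered Gaussian noise.*

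*Remark 3.1.* The proofs are in the supplement. The two terms of $R_n$ appear in Example 2.2 as follows.

1. To reach the well around $x^*$, the vertical coordinate of $Y_n$ must exceed a multiple of $1/\eta_n$.
2. Horizontal noise throws the iterate against the slanted walls, and each collision pushes the score downward. Together with the first obstacle, these pushes create a deficit of order $R_n$.
3. The score retains this deficit even when $X_n$ rests on the bottom edge. Only vertical noise, whose variance is of order $V_n$, can cancel it.

**Corollary 3.5.**

1. *Let $\eta_n\equiv1$. For every step-size sequence, Euclidean (SMD) on Example 2.2, with $Y_0=0$ and standard Gaussian noise, fails with positive probability to converge to $x^*$.*
2. *Let $\alpha_n\equiv1$. If $\eta_n=n^{-s}$ for large $n$, with $s>0$, the test holds iff $s=1/2$. If $\eta_n=n^{-1/2}(\log\log n)^b$ for large $n$, it holds iff $|b|<1/2$.*
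3. *If $V_n\to\infty$, $\eta_n=(1+V_n)^{-1/2}$ and $\gamma_n$ is bounded, the test holds.*

For instance, the steps $\alpha_n\propto n^{-1/2}$ used in the simulations of [20] fail the test. They pass it once the score is divided by $\sqrt{1+V_n}\asymp\sqrt{\log n}$.

Projecting at every step erases the deficit described in Remark 3.1, and the criterion changes accordingly.

**Proposition 3.6.** *Let $\alpha_n\to0$, and let $\Pi_{\mathcal X}$ be the Euclidean projection. The method $X_n=\Pi_{\mathcal X}(X_{n-1}-\alpha_n\nabla G(X_{n-1};\xi_n))$ is recurrent for all initial points and all problems satisfying Assumptions 1–2 if and only if $\sum_n\alpha_n^2=\infty$.*

*Remark 3.2.* The proof of Theorem 3.2 never uses that the mean field is a gradient. It therefore applies to variational inequalities with a Minty solution. In particular, in a zero-sum matrix game with elliptic payoff noise of bounded fourth moment, exponential weights with learning rate $n^{-1/2}$ almost surely has every Nash equilibrium as a limit point.

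## 4 Global Convergence Results

An abrupt drop in $\eta_n$ can pull the iterate back toward $Q(0)$, so convergence needs a mild extra condition on the schedule.

**Assumption 4.** $1/\eta_n-1/\eta_{n-1}=O(\alpha_nn^{-a})$, and $\sup_x\mathbb E\|\nabla G(x;\xi)\|_*^q<\infty$ for every $q$.

The schedules that pass the test in Corollary 3.5(2) satisfy the step conditions of Assumptions 3–4 with $a=1/3$.

**Theorem 4.1.** *Let Assumptions 1–4 hold, and let the schedule pass the test. Suppose that either*

*(a) $g$ is quasi-convex and $C^d$ on an open convex set containing $\mathcal X$, or*

*(b) $\mathcal X^*\subset\operatorname{int}\mathcal X$ and $g$ is $C^d$ near $\mathcal X^*$.*

*Then $\operatorname{dist}(X_n,\mathcal X^*)\to0$ almost surely, for every $h$ and $Y_0$. In case (a) with elliptic noise, the set of limit points of $(X_n)$ is almost surely equal to $\mathcal X^*$.*

Example 2.2 satisfies both (a) and (b), so the test is necessary here too.

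*Remark 4.1.* The proof has three steps.

1. Theorem 3.2 gives $\liminf_n g(X_n)=g^*$.
2. Sard's theorem [16] states that the critical values of a real $C^d$ function on an open subset of $\mathbb R^d$ form a null set. It provides noncritical levels arbitrarily close to $g^*$, even if plateaus accumulate there.
3. Late in the run, the iterates cannot climb through those levels. For (a) we use a pathwise, quasi-convex version of the comparison with earlier iterates in [17]. For (b) we use the ODE method [2].

These results are asymptotic. Crossing a plateau is a blind search, and we claim no rate. For semi-coherent problems outside cases (a) and (b), we prove only recurrence.

# Supplementary Material

Throughout, $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$ and $\hat g_n=\nabla G(X_{n-1};\xi_n)$. Constants denoted by $C$ may change from line to line. We use the Burkholder and Doob inequalities and the conditional Borel–Cantelli lemma, for which see [6].

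## A Martingale Estimates

When $V_n\to\infty$, set

$$n_j=\min\{n:V_n\ge2^j\},\qquad r_j=2^{-j/2}R_{n_j}\qquad(j\ge0).$$

Since $R_n\ge1/\eta_n+\eta_nV_n\ge2\sqrt{V_n}$, we have $r_j\ge2$. Since $R$ is nondecreasing, $r_j^2/2\le R(v)^2/v\le2r_{j+1}^2$ on $[2^j,2^{j+1}]$. Therefore

$$\sum_{j\ge1}e^{-2Cr_j^2}\le\frac{I(C)}{\log2}\le\sum_{j\ge0}e^{-Cr_j^2/2}.\tag{A.1}$$

**Lemma A.1.** *Let $Z_1,\dots,Z_m$ be adapted, with*

$$\mathbb E[Z_k\mid\mathcal F_{k-1}]\ge0,\qquad\mathbb E[Z_k^2\mid\mathcal F_{k-1}]\ge\lambda>0,\qquad\mathbb E[Z_k^4\mid\mathcal F_{k-1}]\le B.$$

*There are $c,p>0$, depending only on $\lambda$ and $B$, such that for all deterministic $\alpha_k>0$,*

$$\mathbb P\Big(\sum_k\alpha_kZ_k\ge c\big(\textstyle\sum_k\alpha_k^2\big)^{1/2}\,\Big|\,\mathcal F_0\Big)\ge2p.$$

*Proof.* Condition on $\mathcal F_0$ and normalize $\sum\alpha_k^2=1$. Put $\mu_k=\mathbb E[Z_k\mid\mathcal F_{k-1}]$ and

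$$A=\Big(\sum\alpha_k^2\mu_k^2\Big)^{1/2},\qquad M=\sum\alpha_k(Z_k-\mu_k).$$

Since $\mu_k\ge0$, we have $\sum\alpha_kZ_k\ge A+M$. Moreover, $\mathbb EA^2+\mathbb EM^2\ge\lambda$ and $A\le B^{1/4}$. Burkholder's inequality gives $\mathbb EM^4\le CB$.

If $\mathbb EA^2\ge\lambda/2$, then $\mathbb E(A+M)_+\ge\mathbb EA\ge\lambda/(2B^{1/4})$. Otherwise $\mathbb EM^2\ge\lambda/2$, and Hölder's inequality gives

$$\mathbb E(A+M)_+\ge\mathbb EM_+=\tfrac12\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}.$$

In both cases the mean of $(A+M)_+$ is bounded below, and its second moment is bounded above, in terms of $\lambda$ and $B$. The Paley–Zygmund inequality concludes the proof. ∎

Call a martingale $N$ with $N_0=0$ *$\alpha$-sub-Gaussian* if, for every $n$ and $t$, the conditional expectation of $e^{t(N_n-N_{n-1})}$ given the past is at most $e^{t^2\alpha_n^2/2}$.

**Lemma A.2.** *Let $V_n\to\infty$ and $I(u^2)<\infty$. For every $\delta>0$ there is an index $m_1$ such that every $\alpha$-sub-Gaussian martingale satisfies*

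$$\mathbb P(N_n\le3uR_n\text{ for all }n\ge m_1)\ge1-\delta.$$

*Proof.* If $2^j\le V_n<2^{j+1}$, then $R_n\ge2^{j/2}r_j$. By the maximal inequality for exponential supermartingales, the probability that $N_n>3uR_n$ for some such $n$ is at most

$$\exp\Big(-\frac{9u^2\,2^jr_j^2}{2\cdot2^{j+1}}\Big)\le e^{-2u^2r_j^2}.$$

These bounds are summable by (A.1). ∎

Put $\tau_n=\sum_{k\le n}\gamma_k$. Call a random sequence $(d_k)$ *negligible* if almost surely there is $\Lambda<\infty$ with

$$\Big\|\sum_{m<k\le n}d_k\Big\|\le\Lambda\,\frac{1+\tau_n-\tau_m}{(1+\tau_n)^{a/4}}\quad\text{for all }m<n.$$

**Lemma A.3.** *Let Assumption 3 hold and $\tau_n\to\infty$. Every sequence that is $O(\gamma_kk^{-a})$ is negligible. So is $(\gamma_kD_k)$, whenever $(D_k)$ is a martingale difference sequence with $\sup_k\mathbb E\|D_k\|^q<\infty$ for all $q$.*

*Proof.* Group the indices into $I_i=\{k:i-1<\tau_k\le i\}$. Since $\tau_k=O(k)$, we have $k^{-a}=O(i^{-a})$ on $I_i$. Hence $\sum_{I_i}\gamma_k=O(1)$ and $\sum_{I_i}\gamma_k^2=O(i^{-a})$.

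For the first kind of sequence, partial sums within $I_i$ are $O(i^{-a})$. For the second, the Burkholder, Doob and Markov inequalities show that the largest partial sum exceeds $i^{-a/4}$ with probability $O(i^{-aq/4})$. Taking $q>4/a$, the Borel–Cantelli lemma shows that it is $O(i^{-a/4})$ almost surely.

The interval $(m,n]$ is covered by $\ell\le\tau_n-\tau_m+2$ consecutive groups, the last having index $i_1=\lceil\tau_n\rceil$. The average of $i^{-a/4}$ over these groups is at most its average over $1\le i\le i_1$, which is $O(i_1^{-a/4})$. ∎

## B Recurrence of SMD

Let $\theta_n=\eta_n/\eta_{n-1}$ and $D_h=\max h-\min h$, so that $F(z,0)\le D_h$. Since $\eta_nY_n=\theta_n\,\eta_{n-1}Y_n$, convexity of $F(z,\cdot)$ and (2.2) give, for all $z\in\mathcal X$,

$$F(z,\eta_nY_n)\le\theta_n\Big[F(z,\eta_{n-1}Y_{n-1})-\gamma_n\langle\hat g_n,X_{n-1}-z\rangle+\frac{\gamma_n^2}{2K}\|\hat g_n\|_*^2\Big]+(1-\theta_n)D_h.\tag{B.1}$$

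The bracket is nonnegative, because it dominates $F(z,\eta_{n-1}Y_n)$.

### B.1 A hitting estimate

Fix a center $x^*$ and a Borel set $U\subset\mathcal X$ such that

$$\inf_{x\in\mathcal X\setminus U}\mathbb E[\langle\nabla G(x;\xi),x-x^*\rangle^2]>0.\tag{B.2}$$

Write $Z_k=\langle\hat g_k,X_{k-1}-x^*\rangle$. The next lemma holds for any adapted sequence $(X_k)$ in $\mathcal X$.

**Lemma B.1.** *There are $C_0<\infty$ and $p\in(0,1)$, depending only on the problem, $x^*$ and $U$, with the following property. Let $E_k\ge0$ be adapted, with*

$$E_k\le E_{k-1}-\alpha_kZ_k+\rho_k(1+\|\hat g_k\|_*^2)\qquad(n<k\le n'),\tag{B.3}$$

*where the $\rho_k\ge0$ are deterministic. Let $v=\sum\alpha_k^2$ and $H\ge\sum\rho_k$, with sums over $(n,n']$. Let $m\ge1$ be an integer with*

$$m\ge C_0H^2/v,\qquad\max_{n<k\le n'}\alpha_k^2\le v/(2m).$$

*Then, on $\{E_n\le H\}$,*

$$\mathbb P(X_k\in U\text{ for some }n\le k<n'\mid\mathcal F_n)\ge p^m.$$

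*Proof.* Let $\tilde Z_k=Z_k$ if $X_{k-1}\notin U$, and $\tilde Z_k=1$ otherwise. By (SC), (B.2) and Assumption 1, Lemma A.1 applies to $\tilde Z_k$. Let $c,p$ be its constants.

Split $(n,n']$ into $m$ consecutive pieces, each with $\sum\alpha_k^2\ge v/(2m)$. This can be done by ending each of the first $m-1$ pieces as soon as its sum reaches $v/(2m)$, since each then uses at most $v/m$. Call a piece *good* if, summing over it,

$$\sum\alpha_k\tilde Z_k\ge c\sqrt{v/(2m)},\qquad\sum\rho_k(1+\|\hat g_k\|_*^2)\le M\sum\rho_k.$$

Choose $M$ so that, by Markov's inequality, the second condition fails with conditional probability at most $p$. Each piece is then good with probability at least $p$, given the past. All are good with probability at least $p^m$.

If all pieces are good, $E_n\le H$, and $U$ is not visited, then (B.3) gives

$$E_{n'}\le(1+M)H-c\sqrt{mv/2}.$$

With $C_0=4(1+M)^2/c^2$ the right side is negative, which is impossible. ∎

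### B.2 Proof of Theorem 3.2

We show that every $U$ satisfying (B.2) is almost surely visited infinitely often.

**Step 1: the energy.** Put $E_n=F(x^*,\eta_nY_n)/\eta_n$. Dividing (B.1) by $\eta_n$ gives (B.3) with

$$\rho_n=\max\{D_h,1/(2K)\}\,(R_n-R_{n-1}).$$

Since $\mathbb EZ_n\ge0$, summation yields $\mathbb EE_n\le CR_n$.

**Step 2: discarding irregular blocks.** The test forces $V_n\to\infty$. Let $J=\{j\ge1:r_j^2\le n_{j-1}^{a/2}\}$.

For fixed $n$, the indices $j$ with $n_{j-1}=n$ are consecutive. All but the last have $n_j=n$, so their values $r_j^2=2^{-j}R_n^2$ form a geometric progression. Thus

$$\sum_{j\notin J,\ n_{j-1}=n}e^{-r_j^2}\le e^{-n^{a/2}}+\sum_{i\ge0}e^{-2^in^{a/2}}\le3e^{-n^{a/2}}.$$

This is summable in $n$. By (T) and (A.1),

$$\sum_{j\in J}e^{-Cr_j^2}=\infty\quad\text{for every }C>0.\tag{B.4}$$

For $j\in J$ and $n_{j-1}\le k\le n_j$, we have $\alpha_k=\gamma_k/\eta_{k-1}\le\gamma_kR_{n_j}$. Hence

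$$2^{-j}r_j^2\alpha_k^2\le\gamma_k^2r_j^4\le Cn_{j-1}^{-a}\longrightarrow0.\tag{B.5}$$

In particular, for large $j\in J$,

$$v_j:=V_{n_j}-V_{n_{j-1}}\ge2^{j-1}-\alpha_{n_{j-1}}^2\ge2^{j-2}.$$

**Step 3: summing the hitting probabilities.** Suppose that, for some $n_*$, the probability $\pi$ of avoiding $U$ at all times $k\ge n_*$ is positive. Let

$$\Omega_j=\{X_k\notin U\text{ for all }n_*\le k<n_j\}.$$

These events decrease, and each has probability at least $\pi$. By Step 1 and Markov's inequality, there is a constant $M'$ such that $H_j=M'R_{n_j}$ satisfies

$$H_j\ge\sum_{k\le n_j}\rho_k,\qquad\mathbb P\big(\Omega_{j-1}\cap\{E_{n_{j-1}}\le H_j\}\big)\ge\pi/2.$$

For large $j\in J$, (B.5) allows us to apply Lemma B.1 on $(n_{j-1},n_j]$ with $m=\lceil4C_0M'^2r_j^2\rceil$. It gives

$$\mathbb P(\Omega_{j-1})-\mathbb P(\Omega_j)\ge\frac\pi2\,p^m\ge\frac{\pi p}2\,e^{-Cr_j^2},$$

with $C$ independent of $j$. The left sides sum to at most $1$, contradicting (B.4).

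**Step 4: conclusion.** By Assumption 2, we may take $U=\{x:\operatorname{dist}(x,\mathcal X^*)<1/i\}$ for every $i$. This proves recurrence. With elliptic noise, (B.2) holds for any center $x^*$ and any relative ball $U$ about it. Apply this to a countable dense set of centers, and use that the set of limit points is closed. ∎

### B.3 Proof of Theorem 3.3

On $\{x_2\le\frac14\}$ we have $\nabla g=\nabla w$ and $g\ge1=g^*+1$. It therefore suffices to run the algorithm with $w$ in place of $g$, and to show that it stays in this region with the stated probability.

The mirror map clips each coordinate to $[-1,1]$. Write $Y_n=(S_n,T_n)$ and $\beta_n=1/\eta_n$. Write the noise as $(\sigma_1\omega_n,\sigma_2\omega_n')$, with independent standard normals $\omega_n,\omega_n'$. Let $f=\partial_2w$. The definition of $w$ gives

$$f\ge0,\qquad|\partial_1w|\le4f,\qquad f(x)\ge1\ \text{ if }|x_1|=1.\tag{B.6}$$

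Set

$$P_n=\sum_{k\le n}\alpha_kf(X_{k-1}),\qquad W_n=\sum_{k\le n}\alpha_k\omega_k',\qquad A_n=\sum_{k\le n}\alpha_k\gamma_k.$$

Then $R_n=\beta_n+A_n$ and $T_n=-P_n-\sigma_2W_n$. We must show that $T_n\le\beta_n/4$ for all $n$.

If $\sup_nV_n<\infty$, then $W_n$ converges almost surely. The event $\{-\sigma_2W_n\le\beta_0/4\text{ for all }n\}$ has positive probability, as one sees by taking $\omega_1'$ large. Its probability tends to $1$ as $\sigma_2\to0$. This settles that case, so assume $V_n\to\infty$, and hence $R_n\to\infty$.

**Step 1: the walls absorb the horizontal noise.** Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=y^2$ on $[-1,1]$, and put $L_n=\beta_n\chi(S_n/\beta_n)$. Constants in this step depend only on $\chi$. The derivative of $\beta\mapsto\beta\chi(s/\beta)$ is $\chi(y)-y\chi'(y)$ at $y=s/\beta$, and is bounded. Therefore

$$L_n\ge\tilde L_n-C(\beta_n-\beta_{n-1}),\qquad\tilde L_n:=\beta_{n-1}\chi(S_n/\beta_{n-1}).$$

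Condition on the entire sequence $(\omega'_k)$, and let $\mathbb E_{n-1}$ denote expectation given also $\omega_1,\dots,\omega_{n-1}$. With $y=S_{n-1}/\beta_{n-1}$,

$$\tilde L_n=\beta_{n-1}\,\chi\big(y-\gamma_n\partial_1w(X_{n-1})-\gamma_n\sigma_1\omega_n\big).$$

Remove the drift using the Lipschitz bound on $\chi$, and expand in the Gaussian variable. Since $\beta_{n-1}\gamma_n=\alpha_n$, (B.6) gives

$$\mathbb E_{n-1}\tilde L_n\ge L_{n-1}-C\alpha_nf(X_{n-1})+\sigma_1^2\alpha_n\gamma_n\big(\tfrac12\chi''(y)-C\gamma_n\sigma_1\big).$$

If $|y|\le1$, then $\chi''(y)=2$. If $|y|>1$, then $f(X_{n-1})\ge1$, so the term $\alpha_nf(X_{n-1})$ dominates any fixed multiple of $\sigma_1^2\alpha_n\gamma_n$ for large $n$. Hence there is an $m_0$, depending only on the schedule and $\sigma_1$, such that

$$\mathbb E_{n-1}\tilde L_n\ge L_{n-1}-C\alpha_nf(X_{n-1})+\tfrac12\sigma_1^2\alpha_n\gamma_n\qquad(n>m_0).$$

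As a function of $\omega_n$, the variable $\tilde L_n$ is $C\sigma_1\alpha_n$-Lipschitz. An $\ell$-Lipschitz function of a standard normal has centered moment generating function at most $e^{t^2\ell^2/2}$ [3, Theorem 5.5]. Summing, and using $|L_n|\le C\beta_n$, we obtain

$$C_1(P_n+\beta_n)\ge\tfrac12\sigma_1^2(A_n-A_{m_0})-C_1\sigma_1N_n\qquad(n\ge m_0).\tag{B.7}$$

Here $C_1\ge1$ depends only on $\chi$, and $N$ is an $\alpha$-sub-Gaussian martingale conditionally on $(\omega_k')$. Set $c_0=1/(72C_1)$.

**Step 2: the deficit is of order $R_n$.** Fix $\delta\in(0,1)$. Take $m_1\ge m_0$ as in Lemma A.2, large enough that $R_{m_1}\ge4A_{m_0}$. This index does not depend on $\sigma_2$. The event

$$\mathcal E_1=\{N_n\le3uR_n\text{ for all }n\ge m_1\}$$

has conditional probability at least $1-\delta$ given $(\omega_k')$. By (3.1), $3C_1u\le\sigma_1/8$. On $\mathcal E_1$, inequality (B.7) therefore gives

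$$C_1(P_n+\beta_n)\ge\tfrac14\sigma_1^2R_n-\tfrac12\sigma_1^2\beta_n\qquad(n\ge m_1).$$

Rearranging and using the second inequality in (3.1),

$$P_n+\beta_n\ge\frac{\min\{1,\sigma_1^2\}}{6C_1}R_n\ge12u\sigma_2R_n\qquad(n\ge m_1).\tag{B.8}$$

**Step 3: the vertical noise does not cancel it.** Let

$$\mathcal E_2=\{-\sigma_2W_n\le\beta_0/4\text{ for }n\le m_1\}\cap\{-W_n\le3uR_n\text{ for }n>m_1\}.$$

On $\mathcal E_1\cap\mathcal E_2$ we have $T_n\le\beta_n/4$ for $n\le m_1$, because $P_n\ge0$. For $n>m_1$, (B.8) gives

$$T_n\le-P_n+3u\sigma_2R_n\le-P_n+\tfrac14(P_n+\beta_n)\le\beta_n/4.$$

The event $\mathcal E_2$ depends only on $(\omega_k')$, so $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge(1-\delta)\mathbb P(\mathcal E_2)$. It occurs whenever $\omega_1',\dots,\omega_{m_1}'\ge0$ and $W_{m_1}-W_n\le3uR_n$ for all $n>m_1$. Independence and Lemma A.2 give $\mathbb P(\mathcal E_2)\ge2^{-m_1}(1-\delta)>0$.

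Finally, Lemma A.2 applied to $-W$ gives $\liminf_{\sigma_2\to0}\mathbb P(\mathcal E_2)\ge1-\delta$. Since $\delta$ is arbitrary, the last assertion follows. ∎

### B.4 Proof of Corollary 3.5

1. Here $R(v)\ge v$, so $I(C)<\infty$ for every $C$. If $\alpha_n\to0$, apply Theorem 3.3 with $u=c_0$ and $\sigma_1=\sigma_2=1$. Otherwise, infinitely many steps are at least some $c>0$. At each of them, the first coordinate of $X_n$ has modulus $1$ with conditional probability at least $\mathbb P(\omega_1\ge1/c)$. This happens infinitely often almost surely.

2. For $\eta_n=n^{-s}$ we have $R_n\gtrsim n^{\max\{s,1-s\}}$, and $R_n\asymp\sqrt n$ when $s=1/2$. For the second family, $R_n\asymp\sqrt n(\log\log n)^{|b|}$. Substituting $t=\log v$, the test becomes
$$\int^\infty\exp\big(-C(\log t)^{2|b|}\big)\,dt=\infty\quad\text{for all }C>0.$$
This holds exactly when $2|b|<1$.

3. The ratios $(1+V_n)/(1+V_{n-1})=1+\gamma_n^2$ are bounded. An integral comparison gives $R_n=O(\sqrt{1+V_n})$, and hence $R(v)=O(\sqrt v)$. ∎

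### B.5 Proof of Proposition 3.6

We may work with the Euclidean norm. The energy $E_n=\frac12\|X_n-x^*\|_2^2$ satisfies (B.3) with $\rho_n=\alpha_n^2/2$, and never exceeds $H=1+\operatorname{diam}(\mathcal X)^2$.

If $\sum\alpha_n^2=\infty$, cut the late indices into blocks with $1\le\sum\alpha_k^2\le2$. Lemma B.1 applies to every sufficiently late block with the same $m=\lceil C_0H^2\rceil$. Each block thus visits a given neighborhood of $\mathcal X^*$ with conditional probability at least $p^m$, and recurrence follows.

If $\sum\alpha_n^2<\infty$, use Example 2.2 with $X_0=0$ and the noise of Section B.3. Up to and including the first exit from $\{x_2\le\frac14\}$, the second coordinate of $X_n$ is at most $\sigma_2\max_{m\le n}(W_m-W_n)\le2\sigma_2\sup_k|W_k|$. For small $\sigma_2$, there is no exit with positive probability. ∎

## C Global Convergence Results

We prove Theorem 4.1. Put $y_n=\eta_nY_n$ and $\zeta_n=\hat g_n-\nabla g(X_{n-1})$. Assumption 4 gives

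$$0\le1-\theta_n\le1/\theta_n-1=O(\gamma_nn^{-a}).\tag{C.1}$$

If $\sum\gamma_n$ were finite, (C.1) would make $1/\eta_n$ bounded. Then $V_n$ would be bounded, contrary to the test. So $\tau_n\to\infty$.

By Lemma A.3, the sequences

$$\gamma_k\zeta_k,\qquad\gamma_k\langle\zeta_k,X_{k-1}\rangle,\qquad1-\theta_k,\qquad\gamma_k^2\|\hat g_k\|_*^2$$

are negligible. For the last one, split off its conditional mean, which is $O(\gamma_kk^{-a})$. Fix a sample path on which these bounds hold and, by Theorem 3.2, $\liminf_ng(X_n)=g^*$. It suffices to prove $\limsup_ng(X_n)=g^*$.

### C.1 Case (a)

**Step 1: comparison with earlier iterates.** Replace the factor $\theta_n$ in front of the bracket in (B.1) by $1$, and sum with $z=X_m$. Since $F(X_m,y_m)=0$, we obtain for all $m<n$

$$\frac K2\|X_n-X_m\|^2+\sum_{m<k\le n}\gamma_k\langle\nabla g(X_{k-1}),X_{k-1}-X_m\rangle\le e_n(1+\tau_n-\tau_m),\tag{C.2}$$

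where $e_n=\Lambda(1+\tau_n)^{-a/4}$ for some finite $\Lambda$. Taking $m=n-1$ shows that $\|X_n-X_{n-1}\|\to0$.

**Step 2: a band of noncritical levels.** Suppose that $\limsup_ng(X_n)>g^*$. The values of $g$ at its critical points in $\mathcal X$ form a compact null set. Choose an interval $[c,c']$ that avoids this set, with $g^*<c<c'<\limsup_ng(X_n)$.

For a sufficiently large constant $L$, the following holds whenever $x,z\in\mathcal X$ and $g(z)\le g(x)$: the ball of radius $(g(x)-g(z))/L$ about $z$ lies in the domain of $g$, and $g\le g(x)$ on it. Applying (2.1) over this ball gives

$$\langle\nabla g(x),x-z\rangle\ge\|\nabla g(x)\|_*\,(g(x)-g(z))/L.$$

By compactness, there is $\kappa>0$ such that

$$\langle\nabla g(x),x-z\rangle\ge\kappa\,(g(x)-g(z))\quad\text{if }g(x)\in[c,c']\text{ and }g(z)\le g(x).\tag{C.3}$$

**Step 3: the band cannot be crossed late.** Since the increments of $X_n$ vanish, there are intervals $[n_-,n]$, with $n_-$ arbitrarily large, on which $g(X_k)\in[c,c']$ and

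$$g(X_n)-g(X_{n_-})\ge(c'-c)/2.\tag{C.4}$$

For such an interval define

$$\mu(s)=\min\{g(X_k):n_-\le k\le n,\ \tau_k\ge\tau_n-s\}.$$

Fix $s_0\in(0,1)$, and take $n_-$ so large that $\gamma_k\le s_0/2$ for $k\ge n_-$.

Let $s\ge s_0$. If $\mu(2s)<\mu(s)$, then $\mu(2s)$ is attained at an index $m$ with $s<\tau_n-\tau_m\le2s$. By (C.3), all summands in (C.2) are then nonnegative. Those with $\tau_{k-1}\ge\tau_n-s$ have total weight at least $s/2$, and their inner products are at least $\kappa(\mu(s)-\mu(2s))$. Thus, in all cases,

$$\mu(s)-\mu(2s)\le\frac{2e_n(1+2s)}{\kappa s}.$$

Sum this over $s=s_0,2s_0,4s_0,\dots$ below $\tau_n$. Since $\mu(s)\le g(X_{n_-})$ for $s\ge\tau_n$,

$$\mu(s_0)-g(X_{n_-})\le Ce_n\big(1/s_0+\log(2+\tau_n/s_0)\big)\longrightarrow0.$$

Applying (C.2) at an index attaining $\mu(s_0)$, and using that $g$ is Lipschitz, gives $g(X_n)-\mu(s_0)\le C\sqrt{s_0+e_n}$. Here $C$ does not depend on $s_0$. For small $s_0$ and large $n_-$, these two bounds contradict (C.4).

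This proves convergence. With elliptic noise, every minimizer is a limit point by Example 2.1 and Theorem 3.2.

### C.2 Case (b)

By Sard's theorem, there are levels $c>g^*$, arbitrarily close to $g^*$, such that $\{g\le c\}\subset\operatorname{int}\mathcal X$ and $\nabla g\ne0$ on $\{g=c\}$. Fix one. Put $\ell=g\circ Q$ and $\mathcal K=\{y:\ell(y)\le c\}$. The set $\mathcal K$ is compact, because $y\in\partial h(Q(y))$ and subgradients of $h$ are bounded on compact subsets of $\operatorname{int}\mathcal X$.

**Step 1: the mean flow.** By (2.2),

$$\langle y-y',Q(y)-Q(y')\rangle=F(Q(y),y')+F(Q(y'),y)\ge K\|Q(y)-Q(y')\|^2.$$

In particular, $Q$ is Lipschitz. Let $\Phi_t$ be the flow of $\dot y=-\nabla g(Q(y))$. Along it, $x(t)=Q(y(t))$ is Lipschitz, and

$$\tfrac{d}{dt}g(x(t))=-\langle\dot y,\dot x\rangle\le-K\|\dot x\|^2\quad\text{for almost every }t.$$

So $\ell$ is nonincreasing along the flow, and $\mathcal K$ is forward invariant.

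If $y\in\mathcal K$ and $\ell(\Phi_t(y))=c$, then $x(\cdot)$ is a constant $x$ on $[0,t]$, with $g(x)=c$. The dual point then travels a distance $t\|\nabla g(x)\|_*$ along a straight line inside $\mathcal K$. This is impossible once $t$ exceeds a fixed bound. By compactness, there are $t_0,\delta>0$ with $\ell\circ\Phi_t\le c-\delta$ on $\mathcal K$ for all $t\ge t_0$.

**Step 2: tracking.** The iterates satisfy

$$y_k=y_{k-1}-\gamma_k\nabla g(Q(y_{k-1}))-\gamma_k\zeta_k-(1/\theta_k-1)y_k.$$

Suppose $y_m\in\mathcal K$, and consider the indices $n\ge m$ with $\tau_n-\tau_m\le t_0+1$. As $m\to\infty$, the partial sums of $\gamma_k\zeta_k$ and of $1/\theta_k-1$ over this window tend to zero. Hence $\max\|y_n\|_*\le C+o(1)\max\|y_n\|_*$, so the iterates in the window are uniformly bounded. The last two terms of the recursion therefore have partial sums $o(1)$. The vector field is bounded and Lipschitz, so Grönwall's inequality gives

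$$\max_n\|y_n-\Phi_{\tau_n-\tau_m}(y_m)\|_*=o(1).$$

**Step 3: conclusion.** For large $m$ with $y_m\in\mathcal K$, the iterate is again in $\mathcal K$ at the first $n$ with $\tau_n-\tau_m\ge t_0$, and $\ell\le c+o(1)$ in between. Recurrence supplies such an $m$. Iterating gives $\limsup_ng(X_n)\le c$. Letting $c\downarrow g^*$ completes the proof. ∎

## References

[1] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] P. Erdős. On the law of the iterated logarithm. *Ann. of Math.* 43, 1942.

[5] S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29, 1991.

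[6] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[7] E. Hazan, K. Levy, S. Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*, 2015.

[8] K. Karatapanis. One-dimensional system arising in stochastic gradient descent. *Adv. Appl. Probab.* 53, 2021.

[9] T. Liu, E. M. Saad, W. Kotłowski, F. Orabona. Dual averaging converges for nonconvex smooth stochastic optimization. arXiv:2505.21394, 2025.

[10] K. Lotidis, P. Mertikopoulos, N. Bambos, J. Blanchet. Multi-agent learning under uncertainty: recurrence vs. concentration. *NeurIPS*, 2025.

[11] P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar, G. Piliouras. Optimistic mirror descent in saddle-point problems: going the extra (gradient) mile. *ICLR*, 2019.

[12] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.

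[13] F. Orabona, D. Pál. Parameter-free stochastic optimization of variationally coherent functions. arXiv:2102.00236, 2021.

[14] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[15] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

[16] A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.

[17] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[18] R. J. Williams. Recurrence classification and invariant measure for reflected Brownian motion in a wedge. *Ann. Probab.* 13, 1985.

[19] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *J. Mach. Learn. Res.* 11, 2010.

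[20] Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd, P. Glynn. Stochastic mirror descent in variationally coherent optimization problems. *NeurIPS*, 2017.

[21] Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd, P. Glynn. On the convergence of mirror descent beyond stochastic convex programming. *SIAM J. Optim.* 30, 2020. arXiv:1706.05681.
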